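# Stochastic Complexity of Binomial Mixtures beyond the Leading Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamazaki, Aoyagi and Watanabe showed that a mixture of two binomial distributions, trained on samples from a single one, has stochastic complexity $\frac34\log n$ up to a bounded term. We analyze this bounded term for binomial and multinomial mixtures of arbitrary size, when the number of trials is at least twice the number of true components. We obtain its limit explicitly for every symmetric Dirichlet prior. For small hyperparameters it has an asymptotic expansion to all orders. For large hyperparameters the expansion holds up to a critical exponent, which we determine. In the original binomial model this exponent varies continuously with the true parameter and is in general irrational, although all poles of the zeta function are rational.

## 1. Introduction

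Mixture models are usually fitted without knowing how many components are needed. When there are too many, the Fisher information matrix degenerates, and the formula of Clarke and Barron [3] for the average stochastic complexity $F(n)$ fails. Watanabe's theory [12] replaces it by
$$F(n)=\lambda\log n-(m-1)\log\log n+O(1),$$
where $-\lambda$ is the largest pole of a zeta function and $m$ is its order.

Yamazaki, Aoyagi and Watanabe [14] found a change of variables after which the Newton diagram applies, and obtained $\lambda=3/4$ for two binomial components and one true component. The method was developed further in [15]. T. Watanabe and S. Watanabe [13] determined $(\lambda,m)$ for two multinomial components under Dirichlet priors. For arbitrary numbers of components, $\lambda$ was studied by Aoyagi [1] and, for Poisson mixtures, by Sato and Watanabe [11]. Rousseau and Mengersen [10] found the hyperparameter that separates the emptying of redundant components from their merging.

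Much less is known after the logarithmic terms. The general theory shows that the bounded term converges, but expresses the limit through an unspecified resolution of singularities [12]. Complete expansions are available for Laplace integrals in which the sample fluctuation is omitted [2], [8]. Kariya and Watanabe [7] found limit laws of the marginal likelihood for normal mixtures with shrinking priors. The preprint [16] expands an averaged posterior quantity of a mixture to finite order on a logarithmic scale.

In this paper, we compute the constant for any numbers of components (Theorem 1), derive the subsequent expansion, and find where it stops (Theorem 2). For binomial mixtures with one true component, we also obtain the first correction and the term that ends the expansion (Theorem 3). For instance, take the model of [14] with three trials, true parameter $1/3$ and the uniform prior. Then
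$$F(n)=\frac34\log n+C+\frac{C_{1/4}}{n^{1/4}}+\frac{C_{1/2}}{n^{1/2}}-\frac{c+o(1)}{n^{\sqrt7/4}(\log n)^{(2+3\sqrt7)/4}},\tag{1}$$
where $C$ and $C_{1/4}>0$ are explicit and $c>0$. The values of $\lambda$ and $m$ come out of the proof as well, but our subject is what follows them.

## 2. Bayesian Learning and Stochastic Complexity

This section fixes the notation. Let $q$ be a positive distribution on a finite set $\mathcal X$, let $P_w$ be a learning model, and let $\varphi$ be a prior. For independent samples $X^n$ from $q$, put
$$Z(X^n)=\int\prod_{i=1}^n\frac{P_w(X_i)}{q(X_i)}\,\varphi(dw),\qquad F(n)=-E\log Z(X^n).$$
The average generalization error is $G(n)=F(n+1)-F(n)$.

Give $\mathbb R^{\mathcal X}$ the inner product $\langle y,y'\rangle=\sum_xy(x)y'(x)/q(x)$, and let $V$ be the subspace $\sum_xy(x)=0$. If $\hat q$ is the empirical distribution, then $\xi_n=\sqrt n(\hat q-q)$ has identity covariance on $V$. In expectations, $\xi$ denotes a standard normal vector of $V$. Its density is $\mathcal N$. The prior near $q$ is described by
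$$I_n(\psi)=\int\psi\big(\sqrt n(P_w-q)\big)\,\varphi(dw),$$
which is defined for real $n$.

An *expansion with exponents in a discrete set* $\mathcal E$ is an asymptotic series $\sum_{\gamma\in\mathcal E}n^{-\gamma}C_\gamma(\log n)$ with polynomials $C_\gamma$. An expansion *in $\mathcal S'$* has tempered distributions as coefficients, and its remainder after the terms $\gamma\le B$ is bounded by $n^{-B}$ times a Schwartz seminorm of the test function. We write $\tilde O$ for $O$ up to a power of $\log n$. Unspecified positive constants may change from line to line.

## 3. Monomial Integrals and Gaussian Transforms

In this section, we prepare three lemmas. The first is an instance of the Mellin transform method [2], [12], with attention to parity. Let $\alpha>0$, let $D\ge1$ be an integer, and put $\nu=\alpha-D/2$.

**Lemma 1** *For Schwartz functions $f(t,x,z)$ on $\mathbb R\times\mathbb R^D\times\mathbb R^D$, the integral*
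$$\mathcal J_\delta(f)=\int f(t,x,tx/\delta)\,|t|^{2\alpha-1}dt\,dx$$
*has an expansion in $\mathcal S'$ as $\delta\to0$, in the powers $\delta^{2\alpha+l}$ and $\delta^{D+l}$, $l=0,1,\dots$. If $f$ is even (odd) in $z$, only even (odd) $l$ occur. Factors $\log\delta$ occur only if $\nu\in\mathbb Z$, and not before the order $\delta^{\max(2\alpha,D)}$. The leading term is*
$$\begin{cases}\delta^{2\alpha}\int\!\int f(0,x,tx)|t|^{2\alpha-1}dt\,dx&(\nu<0),\\ 2\delta^D\log(1/\delta)\int f(0,0,z)\,dz&(\nu=0),\\ \delta^D\int\!\int f(t,0,z)|t|^{2\nu-1}dt\,dz&(\nu>0).\end{cases}$$
*If $\alpha=D=1$ and $f$ is even in $z$, the term of order $\delta^2$ is given by the first line, with Hadamard's finite part in $x$.*

(Proof of Lemma 1) Put $\bar f(t,\varrho,z)=\frac12\int_{S^{D-1}}f(t,\varrho e,ze)\,de$ on $\mathbb R^3$. For $0<\operatorname{Re}\zeta<\min(2\alpha,D)$,
$$\int_0^\infty\delta^{-\zeta-1}\mathcal J_\delta(f)\,d\delta=\int|t|^{2\alpha-1-\zeta}|\varrho|^{D-1-\zeta}|z|^{\zeta-1}\,\frac{1+\operatorname{sgn}(t\varrho z)}2\,\bar f\,dt\,d\varrho\,dz.$$
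The distributions $|t|^a$ and $|t|^a\operatorname{sgn}t$ are meromorphic in $a$, with simple poles at the negative odd and negative even integers, respectively. The residue of $|t|^a$ at $-1$ is twice the Dirac measure, and its value at $-2$ is the finite part [6].

Hence the part of $f$ even in $z$ gives poles in $2\alpha+2\mathbb Z_{\ge0}$ and $D+2\mathbb Z_{\ge0}$, which are double only where the two sets meet. For the odd part, both sets are shifted by one. Integration by parts with $z\partial_z$ gives rapid decay in vertical strips, with bounds by seminorms of $f$. Mellin inversion and a shift of the contour give the expansion, and the first residues give the stated terms. **(End of Proof)**

**Definition 1** *Put $\psi_\xi(y)=\exp(\langle\xi,y\rangle-|y|^2/2)$. The Gaussian transform of a tempered distribution $S$ is $\hat S(\xi)=S(\psi_\xi)$. For a closed cone $\mathcal C\ne\{0\}$, not necessarily convex, put*
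$$h_{\mathcal C}(\xi)=|\xi|^2-\operatorname{dist}(\xi,\mathcal C)^2=\max_{e\in\mathcal C,\,|e|=1}\langle\xi,e\rangle_+^2 .$$

**Lemma 2** *If $S$ is supported in $\mathcal C$ and $\Pi(\xi,y)$ is a polynomial, then as $|\xi|\to\infty$,*
$$|S(\Pi\psi_\xi)|\le\exp\big(h_{\mathcal C}(\xi)/2+o(|\xi|^2)\big).$$
*If $S$ is a positive homogeneous measure with support $\mathcal C$, then $\hat S(\xi)=\exp(h_{\mathcal C}(\xi)/2+o(|\xi|^2))$.*

(Proof of Lemma 2) Write $\psi_\xi=e^{|\xi|^2/2}e^{-|y-\xi|^2/2}$. Multiply it by a cutoff with bounded derivatives that equals one near $\mathcal C$ and vanishes at distance one from $\mathcal C$. The seminorm bound of $S$ gives the first claim.

For each $\epsilon>0$, the balls of radius $\epsilon$ centered in $\mathcal C\cap\{|y|\le1\}$ have masses bounded below, by compactness. Rescale by $|\xi|$ and integrate over the ball centered at a point of $\mathcal C$ nearest to $\xi$. Since $\epsilon$ is arbitrary, the lower bound follows. **(End of Proof)**

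**Example 1** *The measure $t^{a-1}dt/\Gamma(a)$ on the ray of a unit vector $e_0$ has transform $\Phi_a(\langle\xi,e_0\rangle)$, where*
$$\Phi_a(x)=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}e^{xt-t^2/2}dt\sim\frac{\sqrt{2\pi}}{\Gamma(a)}x^{a-1}e^{x^2/2}\quad(x\to\infty).$$
*Let $e$ be a unit vector at an angle $\theta\in(0,\pi/2)$ from $e_0$. Then*
$$\langle\xi,e\rangle_+^2-\langle\xi,e_0\rangle_+^2\le\sin\theta\qquad(|\xi|=1).\tag{2}$$
*Equality holds only at the vector $\xi^*$ obtained by rotating $e_0$ toward $e$ through the angle $\pi/4+\theta/2$. Indeed, the form $\langle\xi,e\rangle^2-\langle\xi,e_0\rangle^2$ has nonzero eigenvalues $\pm\sin\theta$ and top eigenvector $\xi^*$. If $\langle\xi,e_0\rangle<0$, the left side of (2) is at most $\sin^2\theta$.*

Next we replace the average over samples by a Gaussian integral. Let $0\le\chi\le1$ be smooth on $V$, equal to one on $|y|\le1$ and to zero on $|y|\ge2$. For a constant $A$, large real $n$, and $\xi$ in $\mathcal B_n=\{|\xi|\le2A\sqrt{\log n}\}$, define
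$$\mathcal L_n(\xi,y)=\sum_x(nq+\sqrt n\,\xi)\log\Big(1+\frac y{\sqrt n\,q}\Big),\qquad Z_n(\xi)=I_n\big(\chi(\cdot/\log n)\,e^{\mathcal L_n(\xi,\cdot)}\big).$$

**Lemma 3** *(a) Assume $I_n(\chi)\ge n^{-c}$ for large $n$. For every $B$ and all large $A$, we have $F(n)=\tilde F(n)+O(n^{-B})$, where*
$$\tilde F(n)=-\int\omega_n\log Z_n\,d\xi,\qquad\omega_n(\xi)=\chi\Big(\frac\xi{A\sqrt{\log n}}\Big)\mathcal N(\xi)\Big(1+\sum_{1\le j\le2B}n^{-j/2}\Pi_j(\xi)\Big)$$
*with polynomials $\Pi_j$. Moreover, $(n\partial_n)^j\tilde F=\tilde O(1)$ for every $j$.*

*(b) Let $\varphi$ be any finite measure for which $I_n$ has an expansion in $\mathcal S'$. Then $Z_n$ has an expansion, uniformly on $\mathcal B_n$. It is obtained by applying that of $I_n$ to a formal series $\psi_\xi(y)(1+\sum_{j\ge1}n^{-j/2}\Pi'_j(\xi,y))$ with polynomials $\Pi'_j$.*

(Proof of Lemma 3) For $\xi\in\mathcal B_n$ and $|y|\le2\log n$, Taylor's formula gives
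$$\mathcal L_n=\langle\xi,y\rangle-|y|^2/2+\tilde O(n^{-1/2}).\tag{3}$$
Continuing it gives the series in (b) for $e^{\mathcal L_n}$. Each Schwartz seminorm of $\Pi'_j\psi_\xi$ is $\tilde O(n^{2A^2})$, and these functions are smaller than any power of $1/n$ on $|y|\ge\log n$. Taking sufficiently many terms proves (b).

For (a), note that $|\log Z(X^n)|=O(n)$. By Hoeffding's inequality, the samples with $|\xi_n|>A\sqrt{\log n}$ contribute $O(n^{-B})$ when $A$ is large. The function $\mathcal L_n$ is concave in $y$ and vanishes at $y=0$. Hence (3) gives $\mathcal L_n\le-(\log n)^2/4$ for all $|y|\ge\log n$. It also gives $\log Z_n=O(\log n)$ on $\mathcal B_n$. Thus $\log Z(X^n)=\log Z_n(\xi_n)+O(n^{-B})$ there.

For fixed $w$, the exponent is $n\sum q\log(P_w/q)+\sqrt n\sum\xi\log(P_w/q)$. All its derivatives by $n\partial_n$ and $\partial_\xi$ are $\tilde O(1)$ on the support of the cutoff. Derivatives of the cutoff live on $|y|\ge\log n$ and are negligible. Therefore all such derivatives of $\log Z_n$ are $\tilde O(1)$. This proves the bound on the derivatives of $\tilde F$.

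The vector $\xi_n$ lies in a translate of the lattice $n^{-1/2}(V\cap\mathbb Z^{\mathcal X})$. By Stirling's series, its point probabilities on $\mathcal B_n$ equal the covolume times $\mathcal N\cdot(1+\sum n^{-j/2}\Pi_j+O(n^{-B-c}))$. Finally, every derivative of $\omega_n\log Z_n$ has $L^1$ norm $\tilde O(1)$. Poisson summation therefore replaces the lattice sum by the integral, with an error smaller than any power of $1/n$. **(End of Proof)**

## 4. Main Results

In this section, we define the mixture, expand $I_n$ by a change of variables, and apply the result to the stochastic complexity.

### 4.1. Mixture of Multinomial Distributions

Let $b(p)\in\mathbb R^{\mathcal X}$ be the multinomial distribution with $N$ trials and $D+1$ categories. Its parameter $p$ ranges over the closed simplex in $\mathbb R^D$, and $D=1$ is the binomial case. The learning machine and the true distribution are
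$$P_w=\sum_{i=1}^Ka_ib(p_i),\qquad q=\sum_{j=1}^ra_j^*b(p_j^*).$$
We assume the following.

**(A1)** The $p_j^*$ are distinct interior points, $a_j^*>0$, $K>r$ and $N\ge2r$.

**(A2)** The prior is $c_K\prod a_i^{\alpha-1}da\prod\mu(dp_i)$, where $c_K=\Gamma(K\alpha)/\Gamma(\alpha)^K$. The probability measure $\mu$ has a smooth density near each $p_j^*$, with value $\mu_j>0$ at $p_j^*$.

Put $s=K-r$, $d=r(D+1)-1$, $\nu=\alpha-D/2$ and
$$\lambda=\frac d2+\frac s2\min\Big(\alpha,\frac D2\Big),\qquad\kappa=\frac{|\nu|}2,\qquad\mathcal E=\Big\{i\kappa+\frac j2:\ i,j\in\mathbb Z_{\ge0}\Big\}.$$
Let $m=s+1$ if $\nu=0$, and $m=1$ otherwise.

Every polynomial in $p$ of degree at most $N$ is a linear functional of $b(p)$. Using $\prod_{l\ne j}|p-p_l^*|^2$ times affine functions, we see that the vectors $b(p_j^*)$ and their first derivatives are linearly independent. As in the method of moments [9], we also use the functional $\ell$ with
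$$\ell(b(p))=\prod_j|p-p_j^*|^2.$$
It shows that $P_w=q$ if and only if $\sum a_i\delta_{p_i}=\sum a_j^*\delta_{p_j^*}$.

Let $T\subset V$ be the tangent space at $q$ of the $r$-component model, and let $\mathcal I$ be its Fisher information matrix in the coordinates $a_1,\dots,a_{r-1},p_1,\dots,p_r$. These coordinates induce a Lebesgue measure $du$ on $T$.

Let $v(p)$ be the orthogonal projection of $b(p)-q$ onto $T^\perp$. It vanishes to second order at each $p_j^*$, and we write $v(p_j^*+z)=Q_j(z)+O(|z|^3)$ with $Q_j$ quadratic. Since $\ell$ annihilates $T$ and $q$, we have $\ell(v(p))=\prod_j|p-p_j^*|^2$. In particular, $\ell\circ Q_j$ is positive definite.

**Definition 2** *Let $M_j$ be the image of Lebesgue measure under $Q_j$. Let $L$ be the image of $t^{\alpha-1}dt\,\mu(dp)$, $t>0$, under $(t,p)\mapsto tv(p)$. For $\nu>0$ and $k\ge r$, put*
$$\Omega_k=\sum_{\substack{k_1+\dots+k_r=k\\k_j\ge1}}k!\prod_{j=1}^r\frac{(\mu_j\Gamma(\nu))^{k_j}(a_j^*)^{k_j\nu+D/2-1}}{k_j!\,\Gamma(k_j\nu)}\ M_1^{*(k_1-1)}*\dots*M_r^{*(k_r-1)},$$
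*where $*$ denotes convolution. With $c'=c_K\frac{K!}{s!}\prod_j\mu_j(a_j^*)^{\alpha-1}$, the limit measure on $T^\perp$ is*
$$\Lambda=\begin{cases}c'L^{*s}&(\nu<0),\\ c'\big(\frac12\sum_j\mu_jM_j\big)^{*s}&(\nu=0),\\ c_K\Omega_K&(\nu>0).\end{cases}$$

The measure $\Lambda$ is homogeneous. It is locally finite because each factor is carried by $\{\ell\ge0\}$ and gives finite mass to $\{\ell\le1\}$.

**Definition 3** *For $0\le k\le s$, let $\mathcal C_k$ be the closure of the set of sums of $k$ vectors $tv(p)$, with $t\ge0$ and $p\in\operatorname{supp}\mu$, and $s-k$ vectors of the form $Q_j(z)$. Put*
$$h_k=h_{\mathcal C_k},\qquad\sigma_k=\max_{|\xi|=1}\big(h_k(\xi)-h_0(\xi)\big).$$

The cones increase with $k$, so $0=\sigma_0\le\dots\le\sigma_s\le1$. The support of $\Lambda$ is $\mathcal C_s$ if $\nu<0$, and $\mathcal C_0$ otherwise.

### 4.2. Change of Variables

When $\nu>0$ we also split the prior. For small $\eta>0$, use a smooth cutoff to write $\mu=\mu^{\rm in}+\mu^{\rm out}$. Here $\mu^{\rm in}$ is supported within distance $2\eta$ of the true points, and $\mu^{\rm out}$ vanishes within distance $\eta$ of them. Let $I_n^{(k)}$ be the part of $I_n$ with exactly $k$ factors $\mu^{\rm out}$. For $k>s$, the support of this part of the prior contains no true parameter. Define $L^{\rm out}$ as $L$, with $\mu^{\rm out}$ in place of $\mu$.

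**Proposition 1** *(a) $I_n$ has an expansion in $\mathcal S'$ with exponents in $\lambda+\mathcal E$, without logarithms unless $\nu\in\mathbb Z$. Its coefficients are supported in $T+\mathcal C_s$. Its leading term is $n^{-\lambda}(\log n)^{m-1}du\otimes\Lambda$.*

*(b) If $\nu>0$ and $k\le s$, then $I_n^{(k)}$ has such an expansion with exponents in $\lambda+k\kappa+\mathcal E$. Its leading term is*
$$n^{-\lambda-k\kappa}\,du\otimes\Lambda_k,\qquad\Lambda_k=c_K\tbinom Kk\,\Omega_{K-k}*(L^{\rm out})^{*k}.$$
*Its coefficients are supported in $T+\{y\in T^\perp:\operatorname{dist}(y,\mathcal C_k)\le c\eta|y|\}$, with $c$ independent of $\eta$.*

*(c) If $\alpha=D=1$, the coefficient of $n^{-\lambda-1/4}$ in $I_n$ is $du\otimes\Lambda'$. Here $\Lambda'=c_KK\,\Omega_{K-1}*L$, and the integral over $p$ in $L$ is a finite part.*

(Proof of Proposition 1) Parameters away from the true set contribute less than any power of $1/n$. By a partition of unity, we may work near one true parameter $w^0$. Put $\delta=n^{-1/4}$.

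*(Step 1) Coordinates.* For each $j$, choose a component that has positive weight and location $p_j^*$ at $w^0$. Call it an anchor, and write its parameters as $(\bar a_j,p_j^*+\bar x_j)$. Number the other components $1,\dots,s$.

Let $u$ be the projection of $P_w-q$ onto $T$. By the linear independence above, $u$ can replace the $d$ free parameters of the anchors as a coordinate. This extends the substitution of [14]. We have
$$P_w-q=u+\sum_{i\le s}a_iv(p_i)+\sum_j\bar a_jv(p_j^*+\bar x_j).$$

Call $i$ *near* if $p_i^0$ is some $p_j^*$, and then put $x_i=p_i-p_j^*$. Otherwise call it *far* and put $x_i=1$. In both cases $v(p_i)=\mathsf V_i[x_i,x_i]$, where the $T^\perp$-valued form $\mathsf V_i$ is smooth in $p_i$ and $\ell\circ\mathsf V_i$ is positive definite. Define $\bar{\mathsf V}_j$ in the same way for the anchors.

Let $\mathsf m:T\to(\mathbb R^D)^r$ read off the coefficients of the first derivatives of $b$ at the true points. Let $\mathsf B(p)$ be $\mathsf m$ applied to the projection of $b(p)-q$ onto $T$. Then $\mathsf B(p_j^*)=0$, and its derivative there is the inclusion of the $j$-th factor. Hence
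$$\mathsf m(u)=\mathsf G\bar x+\sum_{i\le s}a_i\mathsf B_ix_i$$
with smooth matrices $\mathsf G$ and $\mathsf B_i$. At $\bar x=0$ we have $\mathsf G=\operatorname{diag}(\bar a_j)$, so $\mathsf G$ is invertible.

Substitute $u=\delta^2\tilde u$, $a_i=t_i^2$ with $t_i\in\mathbb R$, and $z_i=t_ix_i/\delta$. Then $\sqrt n(P_w-q)$ equals
$$Y=\tilde u+\sum_i\mathsf V_i[z_i,z_i]+\sum_j\bar a_j\bar{\mathsf V}_j[\bar z_j,\bar z_j],\qquad\bar z=\mathsf G^{-1}\Big(\delta\,\mathsf m(\tilde u)-\sum_it_i\mathsf B_iz_i\Big).\tag{4}$$

*(Step 2) Expansion.* Regard $\delta,\tilde u,t_i,p_i,z_i$ in (4) as independent variables, the coefficients being smooth functions of $(\delta^2\tilde u,t_i^2,p_i)$. Projecting onto $T$ and applying $\ell$ gives $|Y|\ge c(|\tilde u|+|z|^2)$.

Let $f_\delta$ be the product of $\psi(Y)$, the partition function of unity, the Jacobian and the smooth factors of the prior. By the last inequality, $f_\delta$ is a smooth function of $\delta$ with values in Schwartz space, and its seminorms are controlled by those of $\psi$. It is invariant under $(\delta,z)\mapsto(-\delta,-z)$. So its $l$-th Taylor coefficient in $\delta$ has parity $(-1)^l$ in $z$.

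The variable $\tilde u$ gives a factor $\delta^{2d}$. Each near component is integrated by $\mathcal J_\delta$. Each far component is integrated by
$$f\mapsto\delta^{2\alpha}\int f(\delta z,p,z)|z|^{2\alpha-1}dz\,\mu(dp),$$
whose Taylor expansion has powers $\delta^{2\alpha+l}$ with the same parity rule as in Lemma 1.

Take the tensor product of these expansions, and decompose each Taylor coefficient of $f_\delta$ by its parity in each $z_i$. The number of odd variables is congruent to $l$ modulo two. Thus only the powers
$$\delta^{\,2d+2\alpha k+D(s-k)+2j},\qquad j\in\mathbb Z_{\ge0},$$
occur, where $k\le s$ is at least the number of far components. A component with prior $\mu^{\rm out}$ is always far. This proves the claims on exponents and logarithms.

*(Step 3) Supports.* Consider parameters along which $\delta\to0$ and $Y$ converges. On a subsequence, all variables in (4) converge, and $t_ix_i\to0$. A component whose limit location $p$ is not a true point contributes a nonnegative multiple of $v(p)$. The components that tend to $p_j^*$, together with their anchor, contribute
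$$\sum Q_j(z_i)+\bar a_j^{-1}Q_j\Big(\sum t_iz_i\Big).$$
Now $Q_j(z)$ is linear in $zz^{\mathsf T}$, and the positive semidefinite matrix appearing here has rank at most the number of the $z_i$. So this contribution is a sum of that many values of $Q_j$.

The limit of $Y$ therefore lies in $T+\mathcal C_s$. If $\psi$ has compact support disjoint from this set, then $I_n(\psi)=0$ for large $n$, and all coefficients vanish on $\psi$.

For $I_n^{(k)}$, all but $k$ of the locations are within $2\eta$ of a true point. For these, $tv(p)$ differs from $Q_j(\sqrt t(p-p_j^*))$ by at most $c\eta\,\ell(tv(p))$. Summing gives the support in (b).

*(Step 4) Leading terms.* If $\nu\le0$, the leading functionals put $\delta=0$ and all $t_i=0$. Then $\bar z=0$, the anchors have their true values, and the Jacobian is one. By Lemma 1, each other component gives a convolution factor $L$ if $\nu<0$, and $\frac12\log n\sum\mu_jM_j$ if $\nu=0$. The $r$ components of positive weight can be labelled in $K!/s!$ ways. This gives $\Lambda$.

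If $\nu>0$, the leading term is an integral against $\prod|t_i|^{2\nu-1}dt_i$, which gives no mass to $t_i=0$. We may therefore compute it with all weights bounded below, and then remove this restriction.

Suppose that $k_j$ components lie near $p_j^*$, with total weight $a$. Apply to the vectors $\sqrt{a_i}(p_i-p_j^*)$ an orthogonal matrix with first row $(\sqrt{a_i/a})_i$. The first new vector is $\sqrt a$ times the displacement of the weighted mean. The Jacobian is $a^{D/2}\prod a_i^{-D/2}$.

The deviations of the total weights and of the means, divided by $\delta^2$, give $du$. The other $k_j-1$ vectors, divided by $\delta$, give $M_j^{*(k_j-1)}$. Their quadratic contribution along $T$ is absorbed by translation invariance of $du$. The weights with total $a_j^*$ give the Dirichlet integral $\Gamma(\nu)^{k_j}(a_j^*)^{k_j\nu-1}/\Gamma(k_j\nu)$. Summing over the assignments of components gives $c_K\Omega_K$.

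Finally, at $t_i=0$, formula (4) is $\mathsf V_i[z_i,z_i]$ plus the same formula for the model without component $i$. For fixed $p_i$, the partition of unity restricts to one for that model. Applying this to the $k$ outer components gives $\Lambda_k$. For $\alpha=D=1$, Step 2 shows that relative order $\delta$ arises only when one component takes its term of order $\delta^2$ and the others take their terms of order $\delta$. The last statement of Lemma 1 gives (c). **(End of Proof)**

### 4.3. Application to Stochastic Complexity

**Theorem 1** *Under (A1) and (A2), $F(n)=\lambda\log n-(m-1)\log\log n+C+o(1)$, where*
$$C=\frac12\log\det\mathcal I-\frac d2\log(2\pi e)-E\log\hat\Lambda(\xi).$$

(Proof of Theorem 1) Let $\xi_T$ be the projection of $\xi$ onto $T$. By Proposition 1 and Lemma 3(b), $n^\lambda(\log n)^{1-m}Z_n(\xi)$ converges for each $\xi$ to
$$Z_\infty(\xi)=(2\pi)^{d/2}(\det\mathcal I)^{-1/2}e^{|\xi_T|^2/2}\hat\Lambda(\xi).$$
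By (3), $ce^{-2|\xi|}I_n(\chi)\le Z_n(\xi)\le2e^{|\xi|^2}I_n(e^{-|y|^2/4})$ on $\mathcal B_n$. So the logarithm of the normalized $Z_n$ is $O(1+|\xi|^2)$. Also $\int\omega_n=1+O(n^{-1/2})$. Lemma 3(a), dominated convergence and $E|\xi_T|^2=d$ give the claim. **(End of Proof)**

Define the *critical exponent* by
$$\tau=\infty\quad(\nu<0),\qquad\tau=\min_{1\le k\le s}\frac{k\kappa}{\sigma_k}\quad(\nu>0),$$
where division by zero gives $\infty$.

**Theorem 2** *Assume (A1), (A2) and $\nu\ne0$. There are polynomials $C_\gamma$, for $\gamma\in\mathcal E$ with $\gamma<\tau$, such that the following hold. They are constants unless $\nu\in\mathbb Z$, and $C_0=C$.*

*(a) If $\tau=\infty$, then $F(n)-\lambda\log n$ has the complete expansion $\sum_\gamma n^{-\gamma}C_\gamma(\log n)$.*

*(b) If $\tau<\infty$, then $\mathcal R(n)=F(n)-\lambda\log n-\sum_{\gamma<\tau}n^{-\gamma}C_\gamma(\log n)$ satisfies*
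$$|\mathcal R(n)|\le n^{-\tau+o(1)},\qquad|\mathcal R(n+1)-\mathcal R(n)|\le n^{-1-\tau+o(1)}.$$

*(c) If moreover $\tau\notin\mathcal E$ and only one $k$ attains the minimum, then*
$$\mathcal R(n)=(-1)^{\lfloor1/\sigma_k\rfloor+1}\,n^{-\tau+o(1)}.$$

*(d) Let $r=1$ and $\nu>0$. Let $\rho$ be the maximum over $\operatorname{supp}\mu$ of $\sum_l(p_l-p_l^*)^2/p_l^*$, where $l$ runs over all $D+1$ categories. Define $\theta\in[0,\pi/2)$ by*
$$\tan^2\theta=\binom N2^{-1}\sum_{j=3}^N\binom Nj\rho^{\,j-2}.\tag{5}$$
*Then $\sigma_1=\dots=\sigma_s=\sin\theta$ and $\tau=\kappa/\sin\theta$. For $N\ge3$, only $k=1$ attains the minimum.*

Taking differences in (a) and (b) gives the corresponding expansions of $G(n)$.

(Proof of Theorem 2) *(a)* In this case $h_s$ is also the function $h$ of the support of $\Lambda$. By Proposition 1 and Lemmas 2 and 3, every coefficient of $n^\lambda Z_n/Z_\infty$ is at most $e^{o(|\xi|^2)}$ in absolute value. This is $n^{o(1)}$ on $\mathcal B_n$. We may therefore expand the logarithm to any order and integrate term by term against $\omega_n$. For large $A$, removing the cutoff from these integrals costs $O(n^{-B})$.

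*(b)* Put
$$\beta=\tau/\kappa\ge1,\qquad J=\lceil\beta\rceil-1,\qquad\Theta=n^{-\kappa}e^{|\xi|^2/(2\beta)}.$$
Then $\sigma_k\le k/\beta$ for all $k$, and
$$\mathcal N(\xi)=\text{const}\cdot n^{-\tau}\Theta^{-\beta}.\tag{6}$$
Fix $B>\tau+1$, then a large $A$, and then truncation orders large enough for errors $O(n^{-B})$. These choices do not depend on $\eta$. Below, $\iota$ denotes positive numbers that can be made arbitrarily small by decreasing $\eta$. Implied constants may depend on $\eta$.

Split $Z_n=\sum_{k=0}^sZ_n^{(k)}$ as in Section 4.2, and put $R_k=Z_n^{(k)}/Z_n^{(0)}\ge0$ for $k\ge1$. By Proposition 1(b) and Lemma 2, the coefficients of $n^\lambda Z_n^{(k)}/Z_\infty$ are $O(e^{(\sigma_k/2+\iota)|\xi|^2})$. Since $\sigma_0=0$, both $\log Z_n^{(0)}$ and $1/Z_n^{(0)}$ can be expanded as in (a). So $R_k$ has an expansion with exponents in $k\kappa+\mathcal E$ and the same bound on its coefficients. With $U_k=\hat\Lambda_k/\hat\Lambda$, we obtain on $\mathcal B_n$
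$$R_k=n^{-k\kappa}U_k+O\big(n^{-k\kappa-\min(\kappa,1/2)+\iota}e^{\sigma_k|\xi|^2/2}\big),\tag{7}$$
$$R_k+n^{-k\kappa}U_k=O\big(n^{-k\kappa+\iota}e^{\sigma_k|\xi|^2/2}\big)=O(n^\iota\Theta^k).\tag{8}$$

Give $R_k$ the weight $k$, and write
$$\log\Big(1+\sum_kR_k\Big)=\mathsf P(R)+f(R),$$
where $\mathsf P$ consists of the Taylor terms of weight at most $J$. The coefficients in the expansion of $\mathsf P(R)$ are $O(e^{(J/(2\beta)+\iota)|\xi|^2})$. As $J<\beta$, their products with $\mathcal N$ have Gaussian tails. Hence, for large $A$, the integrals of $\log(n^\lambda Z_n^{(0)})$ and $\mathsf P(R)$ against $\omega_n$ give a series with exponents in $\mathcal E$, up to $O(n^{-B})$.

By (8), $f(R)=O(n^\iota\Theta^\beta)$. This follows from Taylor's formula when $\Theta\le1$, and from bounding the logarithm and $\mathsf P$ separately when $\Theta\ge1$. By (6), $\int|f(R)\omega_n|=O(n^{-\tau+\iota})$. The coefficients with $\gamma<\tau$ do not depend on small $\eta$, by uniqueness of asymptotic series. This proves the first bound.

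The argument applies to real $n$ with $\tilde F$ in place of $F$. Let $g$ be the corresponding remainder as a function of $\log n$. All its derivatives are $\tilde O(1)$ by Lemma 3. On intervals of length one, apply the Landau–Kolmogorov inequality
$$\|g'\|_\infty\le c_j\big(\|g\|_\infty+\|g\|_\infty^{1-1/j}\|g^{(j)}\|_\infty^{1/j}\big)$$
with $j$ arbitrarily large. It gives $|g'|\le n^{-\tau+o(1)}$, and the second bound follows.

*(c)* Now $J<\beta<J+1$ and $J\ge1$. Let $k$ be the minimizer, and put $J'=\lfloor J/k\rfloor=\lfloor1/\sigma_k\rfloor$. The restriction of $f$ to the $k$-th axis is
$$f_{J'}(t)=(-1)^{J'}\int_0^t\frac{x^{J'}}{1+x}\,dx.$$
We claim that for all small $\eta$, with some $c>0$,
$$\mathcal R(n)=-Ef_{J'}\big(n^{-k\kappa}U_k(\xi)\big)+O(n^{-\tau-c}).\tag{9}$$
Since $\tau\notin\mathcal E$, the proof of (b) gives $\mathcal R(n)=-\int f(R)\omega_n+O(n^{-\tau-c})$.

Consider the shell $n^{-\epsilon}\le\Theta\le n^\epsilon$, on which $|\xi|^2/2=(\tau+O(\epsilon))\log n$. For $k'\ne k$ we have $\sigma_{k'}\tau<k'\kappa$. By (7) and (8), both $R_{k'}$ and $R_k-n^{-k\kappa}U_k$ are $O(n^{-c_0+O(\epsilon)+\iota})$ on the shell, with a fixed $c_0>0$. The gradient of $f$ is $O(n^{O(\epsilon)+\iota})$ at the points concerned. Also $\mathcal N=n^{-\tau+O(\epsilon)}$ and $\omega_n/\mathcal N=1+\tilde O(n^{-1/2})$ there. For small fixed $\epsilon$, replacing $f(R)\omega_n$ by $f_{J'}(n^{-k\kappa}U_k)\mathcal N$ on the shell therefore costs $O(n^{-\tau-c})$.

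On the rest of $\mathcal B_n$, both integrands are $O(n^\iota\min(\Theta^J,\Theta^{J+1})\mathcal N)$. By (6), their integrals are
$$O\big(n^{-\tau-\epsilon\min(\beta-J,\,J+1-\beta)+\iota}\big).$$
Outside $\mathcal B_n$, the second integrand is $O(e^{(J/(2\beta)+\iota)|\xi|^2}\mathcal N)$, which is negligible for large $A$. This proves (9).

As $\eta\to0$, the supports of $\Lambda_k$ approximate every point of $\mathcal C_k$. By Lemma 2, there is a unit vector $e$ such that $U_k\ge e^{(\sigma_k-\iota)t^2/2}$ on the unit ball centered at $te$, for large $t$. Taking $t^2=2(\tau+\iota)\log n$ gives
$$\Pr(U_k\ge n^{k\kappa})\ge n^{-\tau-\iota}.$$
The function $(-1)^{J'}f_{J'}$ is positive and increasing. Hence (9) and (b) prove (c).

*(d)* Put $(p,p')_*=\sum_l(p_l-p_l^*)(p'_l-p_l^*)/p_l^*$. The multinomial theorem gives $\langle b(p),b(p')\rangle=(1+(p,p')_*)^N$. Let $b_j$ be the part of $b$ homogeneous of degree $j$ in $p-p^*$. Comparing degrees, we see that the $b_j$ have mutually orthogonal ranges and that
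$$\langle b_j(p),b_j(p')\rangle=\tbinom Nj(p,p')_*^j.$$
Thus $v=\sum_{j\ge2}b_j$ and $Q_1(p-p^*)=b_2(p)$.

For $y=\sum_{i\le s}t_iv(p_i)$ with $t_i\ge0$, the components $y_j$ satisfy $y_2\in\mathcal C_0$ and
$$|y_j|^2=\tbinom Nj\sum_{i,i'}t_it_{i'}(p_i,p_{i'})_*^j\le\tbinom Nj\tbinom N2^{-1}\rho^{\,j-2}|y_2|^2.$$
So $y$ is within an angle $\theta$ of $\mathcal C_0$, and (2) gives $\sigma_s\le\sin\theta$.

Conversely, suppose $\theta>0$ and take $p$ with $(p,p)_*=\rho$. Let $e_0$ and $e$ be the directions of $b_2(p)$ and $v(p)$. Their angle is $\theta$. The vector $\xi^*$ of Example 1 projects onto the span of $\mathcal C_0$ as a positive multiple of $e_0$. Hence $h_0(\xi^*)=\langle\xi^*,e_0\rangle^2$ and $\sigma_1\ge\sin\theta$. **(End of Proof)**

### 4.4. Mixture of Binomial Distributions

We now take $D=r=\alpha=1$, with any $K\ge2$ and $N\ge2$. Let $\mu$ be uniform on $[0,\bar p]$, where $0<p^*<\bar p\le1$. The parameter space of [14] corresponds to $K=2$ and $\bar p=1/2$. Put
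$$g=\sqrt{p^*(1-p^*)}\,\tbinom N2^{-1/4},\qquad\rho=\frac{\max(p^*,\bar p-p^*)^2}{p^*(1-p^*)},\qquad\beta=\frac1{\sin\theta}>1,$$
with $\theta$ given by (5). Let $\xi_0$ be a standard normal variable.

**Theorem 3** *If $N\ge3$ and $\beta$ is not an integer, there is a constant $c>0$ such that*
$$F(n)=\frac{K+1}4\log n+C+\sum_{1\le j<\beta}\frac{C_{j/4}}{n^{j/4}}+(-1)^{\lfloor\beta\rfloor+1}\frac{c+o(1)}{n^{\beta/4}(\log n)^{1/2+(2K-1)\beta/4}}.$$
*For every $N\ge2$, whether or not $\beta$ is an integer, the first two coefficients in Theorem 2 are*
$$C=\frac12\log\frac N{2\pi e\,p^*(1-p^*)}-\log\frac{(K-1)!\,\pi^{K-1/2}g^{K-1}}{\Gamma(K/2)\,\bar p^{\,K}}-E\log\Phi_{(K-1)/2}(\xi_0),$$
$$C_{1/4}=\frac{K\,\Gamma(K/2)\,g}{\pi\,\Gamma((K-1)/2)}\Big(\frac1{p^*}+\frac1{\bar p-p^*}\Big)E\,\frac{\Phi_{K/2}(\xi_0)}{\Phi_{(K-1)/2}(\xi_0)}>0.$$
*In particular, $G(n)=\dfrac{K+1}{4n}-\dfrac{C_{1/4}}{4n^{5/4}}+o(n^{-5/4})$.*

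For $K=2$, $N=3$, $\bar p=1/2$ and $p^*=1/3$, we have $\rho=1/2$ and $\beta=\sqrt7$. This gives (1).

(Proof of Theorem 3) *(Step 1) The coefficients.* Here $\kappa=1/4$, $\tau=\beta/4$ and $\mathcal I=N/(p^*(1-p^*))$. We have $Q_1(z)=(z/g)^2e_0$ for a unit vector $e_0$. Hence $M_1$ is the measure $gt^{-1/2}dt$ on the ray of $e_0$, and
$$\Omega_k=\frac{\pi^{k-1/2}g^{k-1}}{\bar p^{\,k}\,\Gamma(k/2)}\cdot\frac{t^{(k-1)/2-1}dt}{\Gamma((k-1)/2)}.\tag{10}$$
For $k=1$, the last factor means the Dirac measure. Theorem 1 now gives $C$.

Since $\beta>1$, the proof of Theorem 2 and Proposition 1(c) give $C_{1/4}=-E[\hat\Lambda'/\hat\Lambda]$. The denominator depends only on $\langle\xi,e_0\rangle$. Averaging $\psi_\xi(y)$ over the other coordinates of $\xi$ replaces $y$ by its projection onto $e_0$. This commutes with the finite part, because $|y|\le\langle y,e_0\rangle/\cos\theta$ on $\mathcal C_s$ provides Gaussian domination of the derivatives involved.

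Since $\langle tv(p),e_0\rangle=t(p-p^*)^2/g^2$, the projection of $L$ is Lebesgue measure on the ray, multiplied by
$$\frac{g^2}{\bar p}\ \mathrm{f.p.}\!\int_0^{\bar p}\frac{dp}{(p-p^*)^2}=-\frac{g^2}{\bar p}\Big(\frac1{p^*}+\frac1{\bar p-p^*}\Big).$$
Convolving with (10) for $k=K-1$ gives $C_{1/4}$. The formula for $G(n)$ follows from Theorem 2(a),(b).

*(Step 2) The tail of $U_1$.* Let $N\ge3$ and $\sigma=\sin\theta$. Write $e(p)=v(p)/|v(p)|$. Its angle $\theta(p)$ from $e_0$ is given by (5) with $(p,p)_*$ in place of $\rho$. This angle has positive derivative with respect to $|p-p^*|$ for $p\ne p^*$.

By (2), $h_1-h_0$ therefore attains $\sigma$ on the unit sphere only at the vectors $\xi^*$ associated with $e=e(p)$, where $p$ is an endpoint farthest from $p^*$. There are one or two such vectors. By Lemma 2, the part of the event $\{U_1>x\}$ outside conic neighborhoods of them has probability $O(x^{-\beta-c})$.

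Let $\xi=R\omega$ with $\omega$ a unit vector near $\xi^*$, and put $y=te_0+t'e(p)$. Then $\hat\Lambda_1(\xi)$ is a constant times
$$R^{K/2}\int_{t,t'>0}\exp\big(R^2(\langle\omega,y\rangle-|y|^2/2)\big)\,t^{(K-2)/2-1}dt\,dt'\,\frac{\mu^{\rm out}(dp)}{|v(p)|},$$
where the variable $t$ is absent if $K=2$. Put $\vartheta=\pi/4+\theta/2>\theta$. At $\omega=\xi^*$, the exponent has a unique maximum, at $t=0$, $t'=\cos(\vartheta-\theta)$ and the endpoint $p$. At this point:

- it is nondegenerate in $t'$;
- its derivative in $t$ is $-R^2\sin(\vartheta-\theta)\sin\theta<0$;
- its inward derivative in $p$ is negative, because $\langle\xi^*,e(p)\rangle\le\cos(\vartheta-\theta(p))$ with equality at the endpoint.

These properties persist for $\omega$ near $\xi^*$, with $t'=\langle\omega,e\rangle$. Laplace's method gives the factors $R^{-1}$, $R^{-(K-2)}$ and $R^{-2}$ from $t'$, $t$ and $p$. Hence $\hat\Lambda_1\sim c(\omega)R^{-K/2-1}e^{\langle\xi,e\rangle^2/2}$ uniformly, with $c(\omega)$ positive and continuous.

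Let $\xi_\pm$ be the coordinates along the eigenvectors in Example 1 with eigenvalues $\pm\sigma$. Dividing by $\hat\Lambda$ gives
$$U_1\sim\tilde c(\omega)\,\xi_+^{1/2-K}\exp\big(\sigma(\xi_+^2-\xi_-^2)/2\big),$$
again with a positive continuous coefficient. Bound $\tilde c(\omega)$ above and below by constants on the neighborhood, and condition on all coordinates except $\xi_+$. The threshold for $\xi_+$ in the event $U_1>x$ solves
$$\xi_+^2/2=\xi_-^2/2+\beta\log(x/\tilde c)+\beta(K-\tfrac12)\log\xi_+.$$
The normal tail is asymptotic to $e^{-\xi_+^2/2}/(\sqrt{2\pi}\,\xi_+)$, and it is dominated by its value at $\xi_-=0$. Integrating over the other coordinates and then shrinking the neighborhoods, we obtain
$$\Pr(U_1>x)\sim c\,x^{-\beta}(\log x)^{-1/2-(2K-1)\beta/4}.\tag{11}$$

*(Step 3) The remainder.* Let $J=\lfloor\beta\rfloor<\beta$. By (11) and dominated convergence,
$$Ef_J(n^{-1/4}U_1)=(-1)^J\int_0^\infty\frac{t^J}{1+t}\Pr(U_1>tn^{1/4})\,dt\sim(-1)^J\Pr(U_1>n^{1/4})\int_0^\infty\frac{t^{J-\beta}}{1+t}\,dt.$$
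Indeed, the range where $tn^{1/4}$ is bounded contributes $O(n^{-(J+1)/4})$. Elsewhere the ratio of the two tails is $O(\max(t^{-\beta-\epsilon},t^{-\beta+\epsilon}))$ for any $\epsilon>0$. The last integral is finite because $-1<J-\beta<0$. Substituting into (9) completes the proof. **(End of Proof)**

## 5. Discussion & Conclusion

First, we explain the origin of the critical exponent. For $\alpha>D/2$, a typical sample makes the redundant components merge with true ones. Emptying one of them costs a factor $n^{-\kappa}$ in prior mass, but lets the model fit additional directions of the sample fluctuation. For one true component, this gain outweighs the cost on samples of probability $n^{-\tau+o(1)}$. The zeta function determines the cost $\kappa$, whereas $\tau$ also depends on the angle $\theta$. Thus the marginal likelihood has a complete expansion at each fixed $\xi$, while the average of its logarithm in general has none with the same exponents. Similar effects of diverging moments are known in disordered systems [4], [5].

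Second, we state what remains open. We assumed $N\ge2r$ and true points in the interior of the support of $\mu$. In particular, the endpoint $p^*=\bar p$ is not covered. At $\alpha=D/2$ we obtained the constant but no further terms. When $\tau\in\mathcal E$, or when several $k$ attain the minimum, we proved only the upper bound on the remainder. For $r\ge2$, the numbers $\sigma_k$ are given by a finite-dimensional maximization, for which we have no closed form.

Last, we consider numerical applications. It was proposed in [14] to use the theoretical value of $F(n)$ for testing Markov chain Monte Carlo and variational approximations. Theorem 1 supplies the constant needed to compare the values themselves, in addition to their slopes in $\log n$. Theorem 3 shows that, under the uniform prior, the slope approaches $\lambda$ from below at the slow rate $n^{-1/4}$, and it gives the coefficient needed to correct this bias.
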